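# Query complexity of matrix-free methods for Semidefinite Programming and for monotone problems on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix-free method sees the constraints of a problem only through queries, that is, products with the constraint operator and its adjoint. We study how many queries a given accuracy requires. Let $K\subset\mathbb R^N$ be compact and convex, with Gaussian width $w(K)$. For every monotone operator on $K$ that is $L$-Lipschitz in the Euclidean norm, a method of centers reaches gap $O(Lw(K)^2/t^2)$ with $t$ queries.

We prove a converse on every $K$, for randomized methods and bilinear problems of unit operator norm on $K\times K$. Suppose that the gap $\Lambda^2t^{-\beta}$ is attainable for all $t$, with $\Lambda\ge\operatorname{diam}K$. If $\beta=2$, then $w(K)=O(\Lambda\log^2(eN))$. If $\beta>2$, then $K$ has metric entropy $O((\Lambda/\varepsilon)^{2/(\beta-1)})$. This entropy condition is also sufficient, with constants depending only on $\beta$.

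For semidefinite programs with an $n\times n$ variable, an $n\times n$ matrix inequality, and unit bounds on the operator norm and on the traces of a primal-dual solution, the optimal error is of order $n/t^2$ for $n\le t\le n^2/2400$. These results count queries, not arithmetic operations.

**Key words.** Matrix-free methods; Semidefinite programming; Monotone operators; Gaussian width; Metric entropy.

## 1. Introduction

Our starting point is the Semidefinite Program (SDP)

$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0, \tag{1.1}$$

where $X$ belongs to the space $\mathcal S^n$ of symmetric matrices and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. A primal-dual solution $(X_*,y_*,S_*)$ satisfies

$$\mathcal AX=b,\qquad \mathcal A^Ty+S=C,\qquad XS=0,\qquad X,S\succeq0. \tag{1.2}$$

For large $m$ the Schur complement matrix of an Interior Point method cannot be stored, and a Krylov solver replaces its factorization [3, 15, 27, 30]. Bellavia and Pieraccini [3] proved global convergence, for bounded iterates, when the solver is stopped at a residual of size $\eta\,X\bullet S$. Their method needs only products with $\mathcal A$ and $\mathcal A^T$, whereas that of [15] also solves systems with $\mathcal A\mathcal A^T$. Bounds on the number of outer iterations are given in [15, 30], and bounds on the inner iterations for regular low-rank problems in [7].

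Behind the choice of a stopping rule lies a question that does not depend on the method: how many products does a given accuracy cost, and how does the answer depend on the convex constraint?

With $t$ queries, the prox-method of Nemirovski [23] reaches gap $O(L\operatorname{diam}(K)^2/t)$ for an $L$-Lipschitz monotone problem on $K$. This is optimal on Euclidean balls of large dimension [22]. Cutting plane methods converge linearly, but need a number of queries proportional to the dimension. Recently Karmarkar, O'Carroll and Sidford [14] obtained the rate $t^{-3/2}$, up to logarithms, for games on two simplices or on a simplex and a ball. Lower bounds for these games are in [16, 29]. Those papers bound the entries or the rows of the matrix, which is weaker than bounding its spectral norm. Their results neither imply ours nor follow from them.

Here we treat all compact convex sets.

- **A rate $t^{-2}$.** Every $L$-Lipschitz monotone problem on $K$ can be solved to gap $O(Lw(K)^2/t^2)$, with an absolute constant (Theorem 4.1). This improves on the classical bound once $t$ exceeds a constant times $w(K)^2/\operatorname{diam}(K)^2$.
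- **A converse for every set.** Consider bilinear problems of unit norm on $K\times K$, and bounds $\Lambda^2t^{-\beta}$ valid for all $t$, with $\Lambda\ge\operatorname{diam}K$. For $\beta=2$ the best $\Lambda$ is $w(K)$ up to a factor $O(\log^2(eN))$. For $\beta>2$ it is determined by the metric entropy of $K$, up to a factor depending only on $\beta$, and our method attains it (Theorem 4.2). The same theorem covers linear equations over $K$.
- **Sharp bounds for SDP.** Given bounds on $\|\mathcal A\|$ and on the size of a solution, Theorem 4.3 gives upper and lower bounds for $n\le t\le\min\{n^2,m\}/2400$. With a matrix inequality constraint both are of order $n/t^2$. The lower bounds apply to every inexact Interior Point method that uses only products.

Our method is a method of centers and does not follow the central path. Its arithmetic cost for the $t^{-2}$ bound is polynomial, given projections onto $K$, but it is large.

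Several ingredients are known. The inexact step is Tseng's [28], read as in Solodov and Svaiter [26], and the output is formed from an accuracy certificate [24]. Cuts through centroids of log-concave measures appear in [4, 10], relative entropy from a Gaussian comparator in [13], and volumes of parallel bodies as potentials in [17]. Mourtada [21] related the Wills functional, which we use, to universal coding and to metric entropy.

The closest relative of our Lemma 4.1 is the mean width bound of Bubeck et al. [6] on the movement of Steiner points of nested sets, which carries a logarithmic factor. Guzmán [12] asked whether small sets allow better than Euclidean rates in minimization. We do not treat minimization, and claim no priority for the general idea of using slowly moving centers in such questions. Lemma 4.2 uses the hidden random matrix technique of [5] (see also [8]), and Proposition 4.2 is a variant of a theorem of Milman and Pisier [20].

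Section 2 sets up the problems, section 3 states the method, and section 4 proves the upper and lower bounds. Section 5 deals with arithmetic cost and with the stopping rule of [3]. Quoted results are listed in the Appendix.

**Notation.** The Euclidean norm (Frobenius for matrices) is $|\cdot|$, its unit ball is $\mathbb B$, and the operator norm is $\|\cdot\|$. The letter $g$ denotes a standard Gaussian vector, and $w(K)=\mathbb E\max_{u\in K}\langle g,u\rangle$. We write $\Pi_K$ for the projection onto $K$, $\mathcal N(K,\varepsilon)$ for the least number of balls of radius $\varepsilon$ that cover $K$, and $\mathrm{KL}$ for relative entropy. We put $\Delta_n=\{X\succeq0:\operatorname{tr}X\le1\}$. The symbol $\lesssim$ hides an absolute constant unless otherwise stated.

## 2. Preliminary discussion

Throughout, $K\subset\mathbb R^N$ and $Y$ are compact convex sets with more than one point. Let $F:K\to\mathbb R^N$ be monotone and $L$-Lipschitz. We measure the quality of $z\in K$ by

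$$\operatorname{gap}(z)=\max_{u\in K}\langle F(u),z-u\rangle .$$

A *query* is an evaluation of $F$. The main example is the bilinear problem

$$\min_{x\in K}\max_{y\in Y}\ \Phi(x,y),\qquad \Phi(x,y)=\langle c,x\rangle+\langle y,b-Ax\rangle. \tag{2.1}$$

Here $F(x,y)=(c-A^Ty,\ Ax-b)$ is monotone and $\|A\|$-Lipschitz on $K\times Y$, and

$$\operatorname{gap}(x,y)=\max_{y'\in Y}\Phi(x,y')-\min_{x'\in K}\Phi(x',y).$$

In (2.1) the method knows $K,Y,b,c$, and a query returns $(Ax,A^Ty)$ for arbitrary vectors $x,y$. Let $\mathcal E_t(K,Y)$ be the infimum, over randomized methods making at most $t$ queries, of the worst expected gap over all $b,c$ and $\|A\|\le1$. Querying one point $z_0\in K\times Y$ and minimizing $\langle F(z_0),\cdot\rangle$ gives

$$\mathcal E_1(K,Y)\le2\operatorname{diam}K\,\operatorname{diam}Y. \tag{2.2}$$

The lower bounds will involve $r_d(K)$, the largest radius of a ball contained in a $d$-dimensional orthogonal projection of $K$. It does not increase with $d$, nor when $K$ is replaced by a subset or a projection. Also $r_1(K)=\frac12\operatorname{diam}K$.

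The upper bounds will involve the Wills functional

$$W_\delta(K)=(2\pi\delta^2)^{-N/2}\int_{\mathbb R^N}\exp\Big(-\frac{\operatorname{dist}(u,K)^2}{2\delta^2}\Big)\,du .$$

It is translation invariant and increasing in $K$, and $W_\delta(K)=W_1(K/\delta)$. It is continuous and nonincreasing in $\delta$. Part (a) below is McMullen's inequality [19].

**Lemma 2.1**

(a) $\log W_\delta(K)\le w(K)/\delta$.

(b) *If $K\subset\bigcup_iK_i$, then $W_\delta(K)\le\sum_iW_\delta(K_i)$.*

(c) $W_\delta(K)\ge1+\operatorname{diam}K/(\sqrt{2\pi}\,\delta)$.

*Proof.* The function $\operatorname{dist}(u,sK)$ is jointly convex in $u$ and $s\ge0$. By Theorem 6.1(a), $s\mapsto\log W_1(sK)$ is concave. Moreover

$$W_1(sK)=\mathbb E\exp\max_{x\in K}\big(s\langle g,x\rangle-s^2|x|^2/2\big).$$

So this concave function vanishes at $0$ and has right derivative $w(K)$ there, which gives (a). Part (b) holds pointwise for the integrands. For (c), compute the integral for a longest segment in $K$. □

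For an integer $T\ge1$ define

$$\delta_T(K)=\min\Big\{\delta>0:\ \log W_\delta(K)\le T\ \text{ or }\ \frac{(\operatorname{diam}K)^2}{2\delta^2}\le T\Big\}.$$

Lemma 2.1 yields

$$\delta_T(K)\le\min\Big\{\frac{w(K)}T,\ \frac{\operatorname{diam}K}{\sqrt{2T}}\Big\},\qquad \operatorname{diam}K\le5\,\delta_1(K). \tag{2.3}$$

Let $\gamma_{u,\delta}$ be the Gaussian density with mean $u$ and covariance $\delta^2I$.

**Lemma 2.2** *If $\delta\ge\delta_T(K)$, there is a log-concave probability density $q_0$ such that*

$$\mathrm{KL}(\gamma_{u,\delta}\,\|\,q_0)\le T\qquad\text{for all }u\in K. \tag{2.4}$$

*Proof.* If $\log W_\delta(K)\le T$, take $q_0$ proportional to $\exp(-\operatorname{dist}(\cdot,K)^2/2\delta^2)$. Then $\gamma_{u,\delta}\le W_\delta(K)\,q_0$ pointwise for $u\in K$. Otherwise take $q_0=\gamma_{u_0,\delta}$ with $u_0\in K$, for which the relative entropy is $|u-u_0|^2/2\delta^2$. □

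## 3. Inexact steps and centers

Given $x\in\mathbb R^N$, we solve the monotone problem with operator $F(\cdot)+L(\cdot-x)$ very roughly, using two queries:

$$f=F(\Pi_Kx),\qquad z=\Pi_K(x-f/L),\qquad v=F(z)-f+L(x-z). \tag{3.1}$$

**Lemma 3.1** *For every $u\in K$ and $\delta>0$:*

(a) $\langle F(u),z-u\rangle\le\langle v,z-u\rangle$;

(b) *if $\langle v,z-u\rangle\ge\frac92L\delta^2$, then $\langle v,x-u\rangle\ge3\delta|v|$.*

*Proof.* The projection inequality gives $\langle v-F(z),z-u\rangle\ge0$, and (a) follows from monotonicity. Next,

$$|v-L(x-z)|=|F(z)-F(\Pi_Kx)|\le L|z-\Pi_Kx|\le L|z-x|.$$

Squaring gives $\langle v,x-z\rangle\ge|v|^2/(2L)$. Under the hypothesis of (b) we obtain

$$\langle v,x-u\rangle\ge\frac{|v|^2}{2L}+\frac92L\delta^2\ge3\delta|v|.\qquad\square$$

Thus a step separates $x$, with margin $3\delta$, from all points that could still show the gap to be large. It remains to choose the points $x$ so that this cannot happen often.

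Call $x$ a *center* of a probability density if every closed half-space containing $x$ has mass at least $1/3$. By Theorem 6.1(b), the mean of a log-concave density is a center.

**IC Method (Inexact Method of Centers)**

0. Given $\delta>0$, an integer $T\ge1$ and a log-concave probability density $q_0$.
1. For $k=0,\dots,4T-1$:
   - 1.1. Choose a center $x_k$ of $q_k$.
   - 1.2. Compute $z_k,v_k$ from $x_k$ by (3.1). If $v_k=0$, return $z_k$.
   - 1.3. Put $a_k=v_k/|v_k|$ and, with $Z_k$ the normalizing constant,
   $$q_{k+1}(u)=Z_k^{-1}\,q_k(u)\exp\Big(-\tfrac12\big(2+\langle a_k,u-x_k\rangle/\delta\big)_+^2\Big).$$
2. Find a probability vector $\lambda$ minimizing $\max_{u\in K}\sum_k\lambda_k\langle v_k,z_k-u\rangle$.
3. Return $\bar z=\sum_k\lambda_kz_k$.

Every $q_k$ is log-concave, so the method is well defined. Only step 1.2 makes queries, at most $8T$ in all. If means are used as centers, the method is deterministic.

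## 4. Convergence

We first bound the gap reached by the IC Method. Then we prove a lower bound for arbitrary methods, and compare the two bounds on a general convex set. Finally we return to SDP.

### 4.1. Convergence of the IC Method

**Lemma 4.1** *Assume (2.4), and that all $4T$ iterations are completed. Then no $u\in K$ satisfies $\langle a_k,x_k-u\rangle\ge3\delta$ for every $k$.*

*Proof.* Suppose that $u$ does, and let $H_k=\mathrm{KL}(\gamma_{u,\delta}\|q_k)$. The exponential factor in step 1.3 is at most $1$ everywhere. It is at most $e^{-2}$ on the half-space $\langle a_k,\cdot-x_k\rangle\ge0$, which has mass at least $1/3$. Hence

$$\log Z_k\le\log\big(1-\tfrac13(1-e^{-2})\big)<-0.33 .$$

Under $\gamma_{u,\delta}$, the variable $2+\langle a_k,\cdot-x_k\rangle/\delta$ is normal with variance $1$ and mean at most $-1$. A standard normal $\xi$ satisfies $\frac12\mathbb E(\xi-1)_+^2<0.04$. Therefore

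$$H_{k+1}\le H_k+0.04+\log Z_k\le H_k-0.29 .$$

This gives $H_{4T}\le T-1.16\,T<0$, which is impossible. □

**Theorem 4.1** *Let $F$ be monotone and $L$-Lipschitz on $K$. Under (2.4), the IC Method returns a point with gap at most $\frac92L\delta^2$. In particular, $8T$ queries suffice to obtain*

$$\operatorname{gap}(\bar z)\le\frac92L\,\delta_T(K)^2\le\frac92\,\frac{L\,w(K)^2}{T^2}.$$

*Proof.* If some $v_k$ vanishes, then $\operatorname{gap}(z_k)=0$ by Lemma 3.1(a). Otherwise Lemmas 3.1(b) and 4.1 show that

$$\min_k\langle v_k,z_k-u\rangle\le\tfrac92L\delta^2\qquad\text{for all }u\in K.$$

By the minimax theorem, the weights of step 2 satisfy $\sum_k\lambda_k\langle v_k,z_k-u\rangle\le\frac92L\delta^2$ for all $u\in K$. By Lemma 3.1(a), this sum is at least $\langle F(u),\bar z-u\rangle$. The last assertion follows from Lemma 2.2 and (2.3). □

**Corollary 4.1** *If $\|A\|\le L$, then $16T$ queries solve (2.1) with gap at most $\frac92L\,\delta_T(K)\,\delta_T(Y)$.*

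*Proof.* Substitute $x=\delta_T(K)\tilde x$ and $y=\delta_T(Y)\tilde y$. The gap is unchanged, and the new matrix has norm at most $L\delta_T(K)\delta_T(Y)$. Lemma 2.2 applies to both rescaled sets with $\delta=1$. The product of the two densities satisfies (2.4) with $2T$ in place of $T$, so Theorem 4.1 applies. □

### 4.2. A lower bound for all matrix-free methods

We need hard linear systems whose dimension is only a constant multiple of the number of queries.

**Lemma 4.2** *Let $G$ be a $d\times d$ standard Gaussian matrix and $e$ a fixed unit vector. Suppose that a method computes at most $s$ products with $G$ or $G^T$, where $s+1\le d/50$, and outputs $x\in\mathbb R^d$. Then $|Gx-e|\ge1/(10\sqrt d)$ with probability at least $0.8$.*

*Proof.* Fix the random seed of the method, and append $Gx$ as a last product. At any stage let $U$ be the span of the vectors already multiplied by $G$, and $V$ the span of those multiplied by $G^T$. Let $Z$ be the span of $U$ and of the answers received from $G^T$. We may assume that each new vector has norm one and is orthogonal to $U$ or to $V$, respectively.

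Given the past, the block of $G$ that maps $U^\perp$ to $V^\perp$ is standard Gaussian. The conditional laws of the answers are therefore as follows.

- A product with $G$ is a known vector in $V$ plus a standard Gaussian vector in $V^\perp$.
- A product with $G^T$ is a known vector in $U$, plus a standard Gaussian vector in $Z\cap U^\perp$, plus $\rho\xi$. Here $\xi$ is uniform on the unit sphere of $Z^\perp$, $\rho^2\sim\chi^2_p$ with $p=d-\dim Z$, and the random parts are independent.

We compare this oracle with a second one. It holds a $d\times(d-1)$ standard Gaussian matrix $G'$ and maintains a linear isometry $J:Z\to\mathbb R^{d-1}$. Asked for $Gu$, it extends $J$ isometrically to $Z+\mathbb Ru$, by a rule depending only on the past, and answers $G'Ju$. Asked for $G^Tv$, it writes $G'^Tv=Jz+\rho\xi'$, with $z\in Z$ and $\xi'$ a unit vector orthogonal to $JZ$. It then draws a uniform unit vector $\xi\in Z^\perp$, answers $z+\rho\xi$, and sets $J\xi=\xi'$.

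Since $J$ preserves inner products, these answers have the conditional laws listed above, except that $\rho^2\sim\chi^2_{p-1}$. The two relative entropies between $\chi^2_p$ and $\chi^2_{p-1}$ add up to

$$\tfrac12\big(\mathbb E\log\chi_p^2-\mathbb E\log\chi^2_{p-1}\big)\le\tfrac12\big(\mathbb E\log\chi_p^2-\mathbb E\log\chi^2_{p-2}\big)=\frac1{p-2}.$$

By the chain rule, the relative entropy between the two transcripts is at most $s/(d-s-2)\le1/48$. By Pinsker's inequality, their total variation distance is below $0.11$.

With the second oracle, the vector reported as $Gx$ lies in the range of $G'$. This is a hyperplane with a uniformly distributed unit normal $\nu$, so the reported residual is at least $|\langle\nu,e\rangle|$. The density of $\langle\nu,e\rangle$ is at most $\sqrt{d/2\pi}$. Hence that residual is below $1/(10\sqrt d)$ with probability at most $0.08$. The residual is a function of the transcript, and the claim follows. □

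**Proposition 4.1** *If $d\ge150(t+1)$ and both ambient dimensions are at least $d$, then*

$$\mathcal E_t(K,Y)\ge\frac{r_d(K)\,r_d(Y)}{600\,d}.$$

*Proof.* Take matrices $P,P'$ with $d$ orthonormal rows such that $PK\supset p+r\mathbb B$ and $P'Y\supset p'+r'\mathbb B$, where $r=r_d(K)$ and $r'=r_d(Y)$ may be assumed positive. Consider

$$\Phi(x,y)=\frac1{3\sqrt d}\Big\langle P'y-p',\ \frac r{10}\,e-G(Px-p)\Big\rangle. \tag{4.1}$$

Up to an additive constant this has the form (2.1), with $A=P'^TGP/(3\sqrt d)$. The vectors $b,c$ are determined by $Gp$ and $G^Tp'$. So a method with $t$ queries can be simulated with $2t+2$ products, and Lemma 4.2 applies.

By Theorem 6.2(d), $\|A\|\le1$ except with probability $e^{-d/2}$. Also $1/|G^{-1}e|$ is distributed as the distance from one row of $G$ to the span of the others, that is, as the modulus of a standard normal variable. Thus $|G^{-1}e|\le10$ except with probability $0.08$.

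These two events and that of Lemma 4.2 hold together with probability at least $1/2$. In that case some point of $K$ annihilates the second factor in (4.1), so $\min_x\Phi(x,y)\le0$ for every $y$. On the other hand, the output $\hat x$ satisfies

$$\max_{y\in Y}\Phi(\hat x,y)\ge\frac{r'}{3\sqrt d}\cdot\frac r{10}\cdot\frac1{10\sqrt d}=\frac{rr'}{300\,d}.$$

Averaging over the admissible $G$ completes the proof. □

**Remark 4.1** The proof works for any balls contained in the projections. If they are centered at the origin, the hard instances have $c=0$ and $b\in AK$. The bound then holds for the expected value of $\max_{y\in Y}\langle y,b-A\hat x\rangle$, even if $\hat x\notin K$.

### 4.3. Optimality on every convex set

To compare Corollary 4.1 with Proposition 4.1, we show that a set whose projections contain no large balls is itself small. In this subsection constants may depend on the exponent $\alpha$.

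**Lemma 4.3** *Let a compact convex set $D\subset\mathbb R^p$ lie in a ball of radius $a>0$, and let $w(D)\ge\theta a\sqrt p$ with $0<\theta\le1$. Then $r_d(D)\ge\theta a/4$ for some integer $d\ge\theta^2p/8$.*

*Proof.* If $\theta^2p<4$, take $d=1$ and use $w(D)\le\frac12\sqrt p\operatorname{diam}D$. Otherwise let $d=\lfloor\theta^2p/4\rfloor$, translate $D$ into $a\mathbb B$, and let $G$ be a $d\times p$ standard Gaussian matrix. Put $h=\min_{|v|=1}\max_{x\in D}\langle v,Gx\rangle$.

Theorem 6.2(d) gives $\mathbb Eh\ge\theta a\sqrt p/2$ and $\mathbb E\|G\|\le2\sqrt p$. So some $G$ of rank $d$ has $h\ge\theta a\|G\|/4$. The support function of $D$ is then at least $\theta a/4$ on the unit sphere of the row space of $G$, which proves the claim. □

**Proposition 4.2** *Let $\alpha\ge1/2$ and suppose that $r_d(K)\le\Lambda d^{-\alpha}$ for all $d$.*

(a) *If $\alpha=1/2$, then $w(K)\lesssim\Lambda\log^2(eN)$.*

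(b) *If $\alpha>1/2$, then $\log\mathcal N(K,\varepsilon)\lesssim(\Lambda/\varepsilon)^{1/\alpha}$ for all $\varepsilon>0$.*

*Proof. Step 1: symmetrization.* Let $r=r_p(K-K)>0$. There is a $p$-dimensional projection $K_1$ of $K$ with $K_1-K_1\supset r\mathbb B$. The set $K_1+r\mathbb B$ lies in a translate of $2(K_1-K_1)$, so its volume is at most $8^p\operatorname{vol}K_1$ by Theorem 6.2(a). Since

$$\int_{K_1+r\mathbb B}\operatorname{vol}\big(K_1\cap(x+r\mathbb B)\big)\,dx=\operatorname{vol}K_1\cdot\operatorname{vol}(r\mathbb B),$$

some set $K_1\cap(x+r\mathbb B)$ has volume at least $8^{-p}\operatorname{vol}(r\mathbb B)$. By Theorem 6.2(b), its width is at least $r\sqrt p/16$. Lemma 4.3 and the hypothesis now give $r\lesssim\Lambda p^{-\alpha}$. Thus there is $\Lambda'\lesssim\Lambda$ with

$$r_p(K-K)\le\Lambda'p^{-\alpha}\qquad\text{for all }p. \tag{4.2}$$

In particular $K-K\subset\Lambda'\mathbb B$.

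*Step 2: local widths.* For an integer $j\ge1$ let $\rho_j=\Lambda'j^{-\alpha}$ and $D_j=(K-K)\cap\rho_j\mathbb B$. Let $\xi(g)$ be a measurable maximizer of $\langle g,\cdot\rangle$ on $D_j$. Put $M=\mathbb E[\xi(g)g^T]$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then

$$w(D_j)=\operatorname{tr}M\le\sum_p\sigma_p .$$

Bessel's inequality gives $\sum_p\sigma_p^2\le\mathbb E|\xi|^2\le\rho_j^2$, whence $\sum_{p\le j}\sigma_p\le\rho_j\sqrt j$.

Now fix $p>j$. Let the rows of $P$ be the first $p$ left singular vectors of $M$, and let $\|\cdot\|_\circ$ be the norm on $\mathbb R^p$ with unit ball $PD_j+\rho_p\mathbb B$. This ball lies between $\rho_p\mathbb B$ and $2\rho_j\mathbb B$, and it contains $P\xi(g)$. By Theorem 6.2(e),

$$\mathbb E\|PMg\|_\circ\le\kappa\qquad\text{for some }0<\kappa\lesssim\log(ep/j).$$

The covariance of $PMg$ dominates $\sigma_p^2I$. By Jensen's inequality, a standard Gaussian $g'\in\mathbb R^p$ therefore satisfies $\sigma_p\mathbb E\|g'\|_\circ\le\kappa$.

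Put $s=\sigma_p/(4\kappa)$. We claim that $s\sqrt p\lesssim\rho_p$, and we may assume that $\rho_p\le s\sqrt p/8$. Consider the events

$$sg'\in PD_j+\rho_p\mathbb B,\qquad |g'|\le3\sqrt p,\qquad |g'|\ge\sqrt p/4 .$$

By Markov's inequality, the first two fail with probabilities at most $1/4$ and $1/9$. By a volume estimate, the third fails with probability at most $(\sqrt e/4)^p$. So all three hold with probability at least $1/5$.

When they do, there is $x\in PD_j$ with $|x-sg'|\le s\sqrt p/8$. This point satisfies $|x|\le4s\sqrt p$ and $\langle g',x\rangle\ge sp/32$. Since $0\in PD_j$, it follows that

$$w\big(PD_j\cap4s\sqrt p\,\mathbb B\big)\ge sp/160 .$$

Lemma 4.3 with $\theta=1/640$, together with (4.2), proves the claim. Hence $\sigma_p\lesssim\Lambda'p^{-\alpha-1/2}\log(ep/j)$, and

$$w(D_j)\lesssim\rho_j\sqrt j+\Lambda'\sum_{j<p\le N}p^{-\alpha-1/2}\log(ep/j). \tag{4.3}$$

*Step 3: conclusion.* For $\alpha=1/2$ take $j=1$. Since $w(D_1)=w(K-K)=2w(K)$, (4.3) gives (a).

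For $\alpha>1/2$, (4.3) gives $w(D_j)\lesssim\rho_j\sqrt j$. If $x\in K$, then $K\cap(x+\rho_j\mathbb B)\subset x+D_j$. By Sudakov's inequality (Theorem 6.2(c)), this set is covered by $e^{O(j)}$ balls of radius $\rho_{2j}$ centered in $K$. A single ball of radius $\rho_1$ centered in $K$ covers $K$. Iterating over $j=1,2,4,\dots$ gives $\log\mathcal N(K,\rho_j)\lesssim j$ for every power of two, which implies (b). □

For $\alpha\ge1/2$ we now introduce five quantities. The first two describe what the best method can do, and the other three are geometric:

$$\Lambda_0=\operatorname{diam}K+\sup_{t\ge1}t^{\alpha+1}\mathcal E_t(K,\mathbb B^N),\qquad \Lambda_1=\operatorname{diam}K+\sup_{t\ge1}\big(t^{2\alpha+1}\mathcal E_t(K,K)\big)^{1/2},$$

$$\Lambda_2=\max_d d^\alpha r_d(K),\qquad \Lambda_3=\sup_{\varepsilon>0}\varepsilon\big(\log\mathcal N(K,\varepsilon)\big)^\alpha,\qquad \Lambda_4=\sup_{T\ge1}T^{\alpha+1/2}\delta_T(K).$$

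The problems in $\Lambda_0$ are $\min_{x\in K}\langle c,x\rangle+|Ax-b|$, the penalty form of linear equations over $K$. The exponent $\beta$ of the introduction is $2\alpha+1$.

**Theorem 4.2** *Let $K\subset\mathbb R^N$ be any compact convex set with more than one point.*

(a) *If $\alpha>1/2$, then $\Lambda_0,\dots,\Lambda_4$ agree up to factors that depend only on $\alpha$.*

(b) *If $\alpha=1/2$, then $w(K)/\log^2(eN)\lesssim\Lambda_i\lesssim w(K)$ for $i=0,1$.*

*Proof.* We first show that, for every $\alpha\ge1/2$,

$$\Lambda_2\lesssim\Lambda_i\lesssim\Lambda_4,\qquad i=0,1. \tag{4.4}$$

For $d\ge300$ apply Proposition 4.1 with $t=\lfloor d/150\rfloor-1\ge d/450$, and note that $r_d(\mathbb B^N)=1$. For $d<300$ use $r_d(K)\le\operatorname{diam}K$. This proves the left inequality.

For $t\ge16$ apply Corollary 4.1 with $T=\lfloor t/16\rfloor$, and note that $\delta_T(\mathbb B^N)\le\sqrt{2/T}$. The diameter and the values $t<16$ are covered by (2.2) and (2.3). This proves the right inequality.

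If $\alpha=1/2$, then $\Lambda_4\le w(K)$ by (2.3), and $w(K)\lesssim\Lambda_2\log^2(eN)$ by Proposition 4.2(a). With (4.4) this gives (b).

If $\alpha>1/2$, Proposition 4.2(b) gives $\Lambda_3\lesssim\Lambda_2$, and it remains to prove $\Lambda_4\lesssim\Lambda_3$. Cover $K$ by at most $e^{T/2}$ balls of radius $\rho=\Lambda_3(T/2)^{-\alpha}$. By Dudley's inequality, the intersection of $K$ with any of them has width

$$\lesssim\int_0^\rho(\Lambda_3/\varepsilon)^{1/(2\alpha)}d\varepsilon\lesssim\rho\sqrt T .$$

Lemma 2.1(a) and (b) then give $\log W_\delta(K)\le T/2+O(\rho\sqrt T/\delta)$. Hence $\delta_T(K)\lesssim\rho/\sqrt T\lesssim\Lambda_3T^{-\alpha-1/2}$. □

### 4.4. Semidefinite programs

We minimize $C\bullet X$ over $X\succeq0$ subject to one of the constraints in the table. In case 3, $\mathcal A$ maps $\mathcal S^n$ to $\mathcal S^n$, the data $b$ and the multiplier $y\succeq0$ are matrices, and we set $m=n^2$.

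We assume that there are primal and dual solutions $X_*,y_*$ with a common value $p_*$, and that numbers $L,\tau,R$ are known with

$$\|\mathcal A\|\le L,\qquad \operatorname{tr}X_*\le\tau,\qquad y_*\in RY. \tag{4.5}$$

The primal and dual violations are

$$v_p(X)=R\max_{y\in Y}\langle y,b-\mathcal AX\rangle,\qquad v_d(y)=\tau\,\lambda_{\max}(\mathcal A^Ty-C)_+ .$$

| Case | Constraint | $Y$ | $v_p(X)/R$ | $\varepsilon_t$ |
|---|---|---|---|---|
| 1 | $\mathcal AX=b$ | unit $\ell_2$ ball | $\ell_2$ norm of the residual | $\sqrt n\;t^{-3/2}$ |
| 2 | $\mathcal AX=b$ | unit $\ell_1$ ball | $\ell_\infty$ norm of the residual | $\sqrt{n\log 2m}\;t^{-2}$ |
| 3 | $\mathcal AX\succeq b$ | $\Delta_n$ | $\lambda_{\max}(b-\mathcal AX)_+$ | $n\,t^{-2}$ |

**Theorem 4.3** *Assume (4.5).*

(a) *With $t\ge16$ queries, the IC Method finds $X\succeq0$ and $y\in2RY$ such that*

$$v_p(X)+v_d(y)+|C\bullet X-p_*|+|\langle b,y\rangle-p_*|\lesssim L\tau R\,\varepsilon_t .$$

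(b) *Let $n\le t\le\min\{n^2,m\}/2400$. For every randomized method with $t$ queries there is an instance on which $\mathbb E\,v_p(X)\gtrsim L\tau R\,\varepsilon_t$ in cases 1 and 3. In case 2 the same holds without the factor $\sqrt{\log2m}$.*

*Proof.* (a) A standard Gaussian element of $\mathcal S^n$ is the symmetric part of an $n\times n$ standard Gaussian matrix. Its expected operator norm, and hence $w(\Delta_n)$, is at most $2\sqrt n$. The $\ell_1$ ball has width at most $\sqrt{2\log2m}$. So Corollary 4.1 and (2.3), applied on $2\tau\Delta_n\times2RY$, give a gap $\lesssim L\tau R\varepsilon_t$. This gap equals

$$\big[C\bullet X-p_*+v_p(X)\big]+\big[p_*-\langle b,y\rangle+v_d(y)\big]+v_p(X)+v_d(y).$$

All four terms are nonnegative, because

$$C\bullet X\ge\langle y_*,\mathcal AX\rangle\ge p_*-v_p(X),\qquad \langle b,y\rangle\le\langle\mathcal AX_*,y\rangle\le p_*+v_d(y).$$

The assertion follows.

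(b) By scaling we may take $L=\tau=R=1$. Put $d=150(t+1)$, so that $n\le d\le\min\{n^2/8,m\}$. Let $k=\lceil2d/n\rceil\le n/2$, and project $\Delta_n$ onto the off-diagonal $k\times(n-k)$ block, whose dimension is at least $d$.

A block with singular value decomposition $U\Sigma V^T$ is completed to a positive semidefinite matrix by the diagonal blocks $U\Sigma U^T$ and $V\Sigma V^T$. The completion has trace $2\operatorname{tr}\Sigma\le2\sqrt k\,|\Sigma|$. Hence the projection contains the centered ball of radius $1/\sqrt{2k}\gtrsim\sqrt{n/t}$.

Coordinate projections of the $\ell_2$ and $\ell_1$ balls contain centered balls of radii $1$ and $d^{-1/2}$. Now apply Remark 4.1. Its instances have $C=0$ and $b\in\mathcal A\Delta_n$, so they satisfy (4.5) with $y_*=0$. □

If systems with $\mathcal A\mathcal A^T$ can be solved, as in [15], the rate $n/t^2$ is also available for (1.1), in terms of the two traces alone.

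**Corollary 4.2** *Let $\mathcal A$ be surjective, and let (1.2) have a solution with $\operatorname{tr}X_*\le\tau$ and $\operatorname{tr}S_*\le\tau'$, where $\tau,\tau'>0$ are known. Put $\mathcal P=\mathcal A^T(\mathcal A\mathcal A^T)^{-1}\mathcal A$. With $O(t)$ products and solves one finds $X\succeq0$ and a number $\hat p$ such that*

$$0\le S_*\bullet X+\tau'\,\|\mathcal P(X-X_*)\|\le\hat p-p_*\lesssim n\tau\tau'/t^2 .$$

*Proof.* The matrix $\mathcal PX_*=\mathcal A^T(\mathcal A\mathcal A^T)^{-1}b$ can be computed. Apply Corollary 4.1 to

$$\Phi(X,S)=C\bullet X+(S-C)\bullet\mathcal P(X-X_*),$$

with $X\in\tau\Delta_n$ and $S$ in the nuclear norm ball of radius $2\tau'$. That ball has width at most $4\tau'\sqrt n$.

Let $\hat p=\max_S\Phi(X,S)$ for the output $X$. Since $\Phi(X_*,\cdot)\equiv p_*$, the gap bounds $\hat p-p_*$. Also $\Phi(X,S_*)=p_*+S_*\bullet X$. Maximizing over perturbations of $S_*$ of nuclear norm at most $\tau'$ gives the middle inequality. □

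## 5. Practical considerations

Exact centroids are expensive, but centers can be found by sampling, as in [4].

**Proposition 5.1** *In Theorem 4.1, let $q_0$ be a density from the proof of Lemma 2.2, or a product of two of them, and let $\operatorname{diam}K\le\Theta\delta$. For $0<p<1$, a randomized implementation with $8T$ queries reaches gap at most $5L\delta^2$ with probability at least $1-p$. Its number of real arithmetic operations, Gaussian samples and projections onto $K$ is polynomial in $N,T,\Theta,1/p$.*

*Proof.* Normalize so that $\delta=1$ and $0\in K$, and suppose that $x_0,\dots,x_{k-1}$ are centers. The function $-\log q_k$ is convex. Its gradient is $(k+1)$-Lipschitz and needs one projection.

The factor in step 1.3 is at least $e^{-2}$ on a half-space of mass at least $1/3$, so each $Z_i\ge1/23$. Moreover

$$q_0(u)\le(2\pi)^{-N/2}e^{-\operatorname{dist}(u,K)^2/2},\qquad \operatorname{dist}(u,K)^2\ge|u|^2/2-\Theta^2 .$$

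Hence $\int e^{|u|^2/8}q_k\le23^k2^Ne^{\Theta^2/2}$. By Jensen's inequality, $\int|u|^2q_k\lesssim N+k+\Theta^2$. By Theorem 6.1(c) we can therefore sample from $q_k$ in polynomial time, with any inverse polynomial error in total variation.

The average of $J$ exact samples has mean square error $N/J$ in the norm given by the inverse covariance. When this error is at most $0.03$ in norm, the average is a center by Theorem 6.1(b). Markov's inequality, a coupling with exact samples and a union bound over $k$ show that a polynomial $J$ suffices.

Finally, a center satisfies $|x_k|^2\le3\int|u|^2q_k$, and $|v_k|\le2L|x_k-z_k|$. After division by $L$, step 2 is thus an explicit bilinear problem with polynomially bounded data. The prox-method [23] solves it to accuracy $1/2$ with polynomially many projections and no queries. □

For either choice of $\delta$ in (2.3) we may take $\Theta=O(T)$, because $\operatorname{diam}K\le\sqrt{2\pi}\,w(K)$. A projection onto $\Delta_n$ costs one eigenvalue decomposition.

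We close by comparing Theorem 4.3 with the inner iteration of [3]. Let $(X,y,S)$ be strictly feasible, with $\mu=X\bullet S/n$ and $\lambda_{\min}(XS)\ge\gamma\mu$ for some $\gamma\in(0,1]$. Let $M\Delta y=h$ be the Schur complement equation of [3], with centering parameter $\sigma\in[0,1]$. Thus $M=\mathcal A\mathcal W\mathcal A^T$ and $\mathcal W=\frac12(X\otimes S^{-1}+S^{-1}\otimes X)$. The next estimate uses the deflation argument of [2].

**Proposition 5.2** *If $\mathcal A$ is surjective, then $2k$ conjugate residual steps, started at zero and performed in exact arithmetic, give a residual of norm at most $\|\mathcal A\|\,(\operatorname{tr}X)\sqrt n\,/(2\gamma k^{3/2})$.*

*Proof.* The exact direction satisfies $\Delta X+\mathcal W\Delta S=\mathcal W(\sigma\mu X^{-1}-S)$ and $\Delta X\bullet\Delta S=0$. With $\lambda_i$ the eigenvalues of $XS$, it follows that

$$\Delta y^TM\Delta y=\Delta S\bullet\mathcal W\Delta S\le\sum_i(\sigma\mu-\lambda_i)^2/\lambda_i\le n\mu/\gamma .$$

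Since $S^{-1}\preceq X/(\gamma\mu)$, we have $\operatorname{tr}M\le\|\mathcal A\|^2(\operatorname{tr}X)^2/(\gamma\mu)$.

At most $k$ eigenvalues of $M$ exceed $a=\operatorname{tr}M/k$. The Chebyshev polynomial of degree $2k+1$ yields a polynomial $\pi$ of degree $k$ with $\pi(0)=1$ and $\sqrt s\,|\pi(s)|\le\sqrt a/(2k+1)$ on $[0,a]$. Multiply $\pi$ by $1-s/\lambda$ for each eigenvalue $\lambda>a$. Since the method minimizes the residual over the Krylov space, the residual is at most $\sqrt a\,\sqrt{n\mu/\gamma}/(2k)$, as claimed. □

At a feasible iterate, the residual tested in [3] therefore decreases at the order $\sqrt n\,k^{-3/2}$, which Theorem 4.3 shows to be optimal for the whole problem in case 1. A path-following method pays this cost at every outer iteration. We do not know whether a method with cheap iterations can attain the rate $t^{-2}$.

## 6. Appendix

The following published results are used above.

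**Theorem 6.1**

(a) (Prékopa; see [1].) *Marginals of log-concave functions are log-concave.*

(b) ([18].) *If a log-concave probability density has mean $\bar x$ and covariance $\Sigma$, then every closed half-space containing a point $x$ has mass at least $1/e-|\Sigma^{-1/2}(x-\bar x)|$.*

(c) ([9].) *Let $q\propto e^{-V}$ on $\mathbb R^N$, where $V$ is convex with $\ell$-Lipschitz gradient, and let $\int|u|^2q\le m_2$. The averaged Langevin algorithm started at $0$ produces a sample within total variation $\eta$ of $q$, in a number of gradient evaluations polynomial in $N,\ell,m_2,1/\eta$.*

**Theor 6.2** *Let $D\subset\mathbb R^p$ be compact and convex. For (a)–(c) see [1].*

(a) (Rogers–Shephard.) $\operatorname{vol}(D-D)\le4^p\operatorname{vol}D$.

(b) (Urysohn.) $w(D)\ge(\operatorname{vol}D/\operatorname{vol}\mathbb B)^{1/p}\,\mathbb E|g|$, *and* $\mathbb E|g|\ge\sqrt p/2$.

(c) (Sudakov; Dudley.) *An $\varepsilon$-separated subset of $D$ has cardinality at most $\exp O(w(D)^2/\varepsilon^2)$. Also $w(D)\lesssim\int_0^\infty\sqrt{\log\mathcal N(D,\varepsilon)}\,d\varepsilon$.*

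(d) (Gordon [11], with Gaussian concentration.) *Let $G$ be a $d\times p$ standard Gaussian matrix and $D\subset a\mathbb B$. Then*

$$\mathbb E\min_{|v|=1}\max_{x\in D}\langle v,Gx\rangle\ge w(D)-a\sqrt d,\qquad \mathbb E\|G\|\le\sqrt d+\sqrt p,$$

*and $\mathbb P(\|G\|>\sqrt d+\sqrt p+s)\le e^{-s^2/2}$ for $s\ge0$.*

(e) (Pisier; see [25, Chapter 2].) *Let the unit ball of a norm $\|\cdot\|_\circ$ on $\mathbb R^p$ lie between $\eta\mathbb B$ and $\lambda\eta\mathbb B$. If $f:\mathbb R^N\to\mathbb R^p$ is measurable with $\|f\|_\circ\le1$, and $M=\mathbb E[f(g)g^T]$, then $\mathbb E\|Mg\|_\circ\lesssim\log(e\lambda)$.*
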